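\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Om{\Omega}
\def\e{\varepsilon}
\def\lm{\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\tto{\rightrightarrows}
\def\gph{\mathop{\rm gph}}
\def\conv{\mathop{\rm conv}}
\def\M{\mathcal M}

\title{\bf A Lusin-Type Theorem Relating Local and Global Monotonicity of Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. This paper determines how much global monotonicity survives when local monotonicity is allowed to fail. Consider an operator $T$ on an open convex subset of $\R^n$ whose symmetric gradient is bounded from below by $-g(x)I$, with no bound from above. We prove that, for every $\lm>0$, the operator $T+\lm I$ agrees with a selection of a maximal monotone operator outside a set of measure at most $C_n\|g\|_1/\lm$. It follows that local and global hypomonotonicity with variable moduli are equivalent in $L^p$ for all $p>1$. These are one-sided counterparts of the Lipschitz truncation theorem and of Haj\l asz's characterization of Sobolev spaces. In contrast to the classical results, the exceptional set cannot be found from $g$ alone, and the proof rests on a maximal inequality in the geometry of an arbitrary monotone mapping. Applications are given to approximation by monotone operators and to multifunctions. Examples show that the rate is optimal and that $C_n$ must grow at least exponentially.}

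\section{Introduction}\label{sec:intro}

Monotonicity is a condition on all pairs of points in the graph of an operator, and it is in this {\em global} form that it enters existence theorems and the convergence analysis of algorithms; see \cite{BC,RW}. On the other hand, Jacobians and coderivatives provide only {\em local} information, which leads to the local notions of monotonicity studied in variational analysis \cite{KKMP}.

Khanh, Khoa, Mart\'inez-Legaz, and Mordukhovich \cite{KKMM} asked when the local property implies the global one. They proved that it does for continuous single-valued operators with convex domains and for univariate multifunctions with path-connected graphs. They also treated the maximal versions for closed-graph operators that are {\em globally hypomonotone}, i.e., become monotone after adding a multiple of the identity. Related criteria for the convexity of functions were recently obtained by Phat and Rockafellar \cite{PR}. All these results need the local condition at {\em every} point, and they give no information once it fails on a set, however small. Such failures are to be expected when an operator is perturbed, or when a Jacobian condition is enforced by an averaged penalty as in \cite{PRTW}.

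Our aim is to obtain a local-to-global principle that tolerates them. Let $g(x)\ge0$ be the amount by which a mapping $u$ fails to be monotone at $x$. For smooth $u$, this is the negative part of the least eigenvalue of the symmetrized Jacobian. The main result says that, on any open convex set $\Om\subset\R^n$ and for any $\lm>0$, there is a set $A\subset\Om$ with
\begin{equation}\label{intro1}
|\Om\setminus A|\le\frac{C_n}{\lm}\int_\Om g\,dx\quad\mbox{and}\quad\la u(x)-u(y),x-y\ra\ge-\lm\|x-y\|^2\;\mbox{ for all }\;x,y\in A.
\end{equation}
The constant depends only on the dimension. No bound on $u$ or on its Jacobian is involved, and $g$ may be a measure. We deduce that, for $1<p\le\infty$, the local failure belongs to $L^p$ {\em if and only if}
\begin{equation}\label{intro2}
\la u(x)-u(y),x-y\ra\ge-\big(G(x)+G(y)\big)\|x-y\|^2\;\mbox{ for all distinct }\;x,y\in\Om
\end{equation}
with some $G\in L^p$. The elementary case $p=\infty$ corresponds to \cite[Theorem~3.1]{KKMM}.

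The closest earlier results are the Lipschitz truncation theorem of Liu \cite{Liu} and Acerbi and Fusco \cite{AF}, Haj\l asz's pointwise characterization of Sobolev functions \cite{Haj}, and the Lusin-type theorem for fields of bounded deformation \cite{Eb}. There the exceptional set is controlled by the {\em whole} gradient or symmetric gradient. M\"uller's truncation theorem \cite{Mul} uses the distance of the gradient from a {\em compact} convex set of matrices. Schiffer's asymmetric truncation \cite{Sch} treats the two signs of individual partial derivatives differently and acts componentwise. To our knowledge, neither \eqref{intro1} nor \eqref{intro2} was known for $n\ge2$.

The difficulty is that a failure of monotonicity in a tiny ball may affect any segment crossing this ball, while every point of $\Om$ lies on such a segment. In fact, no choice of $A$ that depends only on $g$ can work, which rules out the Hardy--Littlewood maximal function. We replace balls by convex cells attached to a monotone mapping. They are modeled on the regions of Macbeath \cite{Mac} and their engulfing property \cite{ELR}, and on the use of sections of convex functions by Caffarelli and Guti\'errez \cite{CG}, but they require neither a potential nor a doubling condition. Since $u$ is not monotone, we take the cells of a monotone extension obtained at a larger value of $\lm$, and then lower $\lm$ by an iteration of the good-$\lm$ type \cite{BG}.

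The paper has the following structure. Section~\ref{sec:hypo} defines the local and global quantities to be compared. Section~\ref{sec:cells} constructs the cells and proves the maximal inequality, which is used in Section~\ref{sec:main} to establish \eqref{intro1}. Section~\ref{sec:Lp} contains the characterization \eqref{intro2} and applications. Section~\ref{sec:sharp} shows by examples what cannot be improved, and Section~\ref{sec:conc} lists open questions.

Everywhere below, $\Om\subset\R^n$ is nonempty, open, and convex. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $\|\cdot\|_p$ for the norm of $L^p(\Om)$, $|A|$ for the Lebesgue measure of $A$, ${\bf1}_A$ for its characteristic function, and $t_+:=\max\{t,0\}$. For a single-valued mapping $u$, put
$$
Q_u(x,y):=\la u(x)-u(y),x-y\ra.
$$

\section{Local and Global Hypomonotonicity}\label{sec:hypo}

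This section introduces our measures of nonmonotonicity and connects them with the graphical notions of \cite{KKMM}. Given $u\colon\Om\to\R^n$ that is locally integrable, we say that:

{\bf(i)} $u$ is {\em$\lm$-hypomonotone on} $A\subset\Om$ if $Q_u(x,y)\ge-\lm\|x-y\|^2$ for all $x,y\in A$.

{\bf(ii)} A measurable function $G\colon\Om\to[0,\infty]$ is a {\em global modulus} of $u$ if \eqref{intro2} holds.

{\bf(iii)} A nonnegative Radon measure $\mu$ on $\Om$ is a {\em defect} of $u$ if, in the sense of distributions,
$$
\la Du\,v,v\ra\ge-\|v\|^2\mu\;\mbox{ for every }\;v\in\R^n.
$$
A function $g\ge0$ is called a defect if the measure $g\,dx$ is one.

Condition (iii) is local. If $u\in W^{1,1}_{\rm loc}$, then the smallest defect is the negative part of the least eigenvalue of $(Du+Du^\top)/2$.

A multifunction $T\colon\Om\tto\R^n$ is {\em locally monotone} around $(x,x^*)\in\gph T$ if the part of its graph in some neighborhood of $(x,x^*)$ is monotone. Define
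$$
r_T(x,x^*):=\inf\big\{r\ge0\;\big|\;T+rI\mbox{ is locally monotone around }(x,x^*)\big\}
$$
and $r_T(x):=\sup\{r_T(x,x^*)\mid x^*\in T(x)\}$. Thus $T$ is {\em locally hypomonotone} around $(x,x^*)$ exactly when $r_T(x,x^*)<\infty$. We use the standard facts that a monotone operator is locally bounded in the interior of its domain, and is single-valued and continuous at almost every point of this interior; see \cite{AA}.

\begin{Proposition}\label{prop:multi}
Let $T\colon\Om\tto\R^n$ be upper semicontinuous with nonempty compact convex values, and let it be locally hypomonotone around each point of its graph. Then $r_T$ is finite and upper semicontinuous on $\Om$, the mapping $T$ is single-valued almost everywhere, and $r_T$ is a defect of every selection of $T$.
\end{Proposition}
\begin{proof}
The function $r_T(\cdot,\cdot)$ is upper semicontinuous on $\gph T$ by its definition. The assumptions on $T$ then show that $r_T(\cdot)$ is finite and upper semicontinuous. Fix $\bar x\in\Om$ and $r>r_T(\bar x)$, and take an open ball $U\ni\bar x$ on which $r_T<r$. We claim that $S:=T+rI$ is monotone on $U$.

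Let $x_t:=x+td$, $t\in[0,1]$, be a segment in $U$. Pick any $x^*_t\in S(x_t)$ and put $f(t):=\la x_t^*,d\ra$. Suppose that $f(s_j)>f(t)$ for some sequence $s_j\uparrow t$. We may assume that $x^*_{s_j}\to v\in S(x_t)$. Local monotonicity around $(x_t,v)$ gives a neighborhood $V$ of $v$ such that
$$
f(s_j)\le\la v',d\ra\;\mbox{ for all }\;v'\in S(x_t)\cap V\;\mbox{ and all large }\;j.
$$
Letting $j\to\infty$, we see that $v$ is a local, hence global, minimizer of $\la\cdot,d\ra$ on the convex set $S(x_t)$. The choice $v'=v$ now gives $f(s_j)\le\la v,d\ra\le f(t)$, a contradiction. Thus $f(s)\le f(t)$ for $s<t$ close to $t$, and similarly $f(s)\ge f(t)$ for $s>t$ close to $t$. By the first property the supremum of $\{t\mid f(t)\ge f(0)\}$ is attained, and by the second it equals $1$. This proves the claim.

Hence $T$ is single-valued almost everywhere, and any selection $u$ is measurable and locally bounded. Difference quotients give $\la Du\,v,v\ra\ge-r$ on $U$ for each unit vector $v$. Therefore $\la Du\,v,v\ra$ is a Radon measure on $\Om$ whose negative part has a locally bounded density. If $\bar x$ is a Lebesgue point of this density, then its value there is at most $r$ for every $r>r_T(\bar x)$, which completes the proof.
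\end{proof}

We also need the following form of the Debrunner--Flor theorem. Its usual statement adds one point to the domain, and Zorn's lemma does the rest.

\begin{Lemma}[see \cite{DF,Ph}]\label{lem:DF}
Let $A\subset\R^n$, and let $B\subset\R^n$ be a closed ball. Every monotone mapping from $A$ to $B$ extends to a monotone mapping from $\R^n$ to $B$.
\end{Lemma}

Finally, for a probability measure $\alpha$ with compact support in $\Om$ and barycenter $x_\alpha$, put
$$
u_\alpha:=\int u\,d\alpha\quad\mbox{and}\quad E_u(\alpha):=\int\la u(z),z-x_\alpha\ra\,d\alpha(z).
$$
Expanding the inner product gives the identity
\begin{equation}\label{identity}
\iint Q_u(a,b)\,d\alpha(a)\,d\beta(b)=\la u_\alpha-u_\beta,x_\alpha-x_\beta\ra+E_u(\alpha)+E_u(\beta).
\end{equation}
It will be used only when $u$ is continuous or both measures have finite support.

\section{A Maximal Inequality for Monotone Operators}\label{sec:cells}

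Here we show that every monotone mapping generates a family of convex sets with the Vitali covering property. Throughout this section, $\Om$ is bounded and $W\colon\Om\to\R^n$ is bounded and monotone. For $x\in\Om$ and $h>0$, define
$$
M(x,h):=\big\{v\in\R^n\;\big|\;x\pm v\in\Om,\;Q_W(x+v,x-v)\le h\big\},\qquad K(x,h):={\rm int}\conv M(x,h).
$$
The set $K(x,h)$ is a bounded, open, convex, symmetric neighborhood of the origin, and $x+K(x,h)\subset\Om$. With $\gamma:=2^{-11}$, we call
$$
P(x,h):=x+\gamma K(x,h)\quad\mbox{and}\quad P^*(x,h):=x+3K(x,h)
$$
a {\em cell} of $W$ and its {\em halo}. Cells can be arbitrarily eccentric, but nearby cells have comparable shapes.

\begin{Proposition}\label{prop:cells}
For all $x\in\Om$ and $h>0$, the following hold:

{\bf(i)} $K(x,h)\subset K(x,h')\subset(h'/h)K(x,h)$ whenever $h'\ge h$.

{\bf(ii)} $\frac1{16}K(x,h)\subset M(x,h)$.

{\bf(iii)} If $y\in P(x,h)$, then $K(x,h)\subset64K(y,h)$ and $K(y,h)\subset64K(x,h)$.
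\end{Proposition}
\begin{proof}
The function $t\mapsto\la W(x+tv),v\ra$ is nondecreasing. Hence we have $Q_W(x+tv,x-tv)\le tQ_W(x+v,x-v)$ for $0<t\le1$, and so
\begin{equation}\label{shrink}
tM(x,h)\subset M(x,th)\;\mbox{ for }\;0<t\le1.
\end{equation}
This yields (i).

To prove (ii), take $v,v'\in M(x,h)$. The measures $\alpha:=\frac12(\delta_{x+v}+\delta_{x-v})$ and $\beta:=\frac12(\delta_{x+v'}+\delta_{x-v'})$ have the same barycenter, and $E_W(\alpha),E_W(\beta)\le h/4$. By \eqref{identity}, the mean of the four nonnegative numbers $Q_W(x\pm v,x\pm v')$ is at most $h/2$. Therefore
\begin{equation}\label{pairs}
Q_W(a,b)\le2h\;\mbox{ for all }\;a,b\in x+M(x,h).
\end{equation}
Now let $v\in\conv M(x,h)$. The point $p:=x+v/2$ is the barycenter of a finitely supported probability measure $\beta$ on $x+M(x,h)$ with $\beta(\{x\})\ge1/2$. Applying \eqref{identity} to the pairs $(\delta_p,\beta)$ and $(\beta,\beta)$, and then using \eqref{pairs}, we get
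$$
\tfrac12Q_W(p,x)\le\int Q_W(p,b)\,d\beta(b)=E_W(\beta)=\tfrac12\iint Q_W\,d\beta\,d\beta\le h.
$$
The same holds for $-v$, and thus
$$
Q_W(x+v/2,x-v/2)=2Q_W(x+v/2,x)+2Q_W(x,x-v/2)\le8h.
$$
By \eqref{shrink} we conclude that $v/16\in M(x,h)$.

For (iii), assume first only that $y\in x+\frac1{32}K(x,h)$. If $v\in\frac1{32}K(x,h)$, then $y\pm v\in x+M(x,h)$ by (ii). Hence $v\in M(y,2h)$ by \eqref{pairs}, and $v/2\in M(y,h)$ by \eqref{shrink}. Since $K(x,h)$ is open, it follows that $K(x,h)\subset64K(y,h)$. When $y\in P(x,h)$, this inclusion gives $x\in y+\frac1{32}K(y,h)$, and we may interchange $x$ and $y$.
\end{proof}

Define the {\em maximal function} of $f\in L^1(\Om)$ relative to $W$ by
$$
\M_Wf(y):=\sup\Big\{\frac1{|P(x,h)|}\int_{P(x,h)}|f|\;\Big|\;x\in\Om,\;h>0,\;y\in P^*(x,h)\Big\},\quad y\in\Om.
$$
It is important for what follows that $y$ is only required to lie in the halo.

\begin{Theorem}\label{theo:max}
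For every $f\in L^1(\Om)$ and $s>0$, the set $\{\M_Wf>s\}$ is open, and
$$
\big|\{\M_Wf>s\}\big|\le2^{25n}\|f\|_1/s.
$$
\end{Theorem}
\begin{proof}
Suppose that $P(x,h)$ and $P(x',h')$ have a common point $y$ and that $h'\le h$. Proposition~\ref{prop:cells} gives
$$
K(x',h')\subset64K(y,h')\subset64K(y,h)\subset2^{12}K(x,h).
$$
Hence $x'-x\in(\gamma+2)K(x,h)$, and $P^*(x',h')\subset x+2^{14}K(x,h)$. The last set has measure $2^{25n}|P(x,h)|$.

The set $\{\M_Wf>s\}$ is the part of $\Om$ covered by the open halos of the cells $P$ with $\int_P|f|>s|P|$. A compact subset of it is covered by finitely many of these halos. Go through the corresponding cells in the order of decreasing $h$, and keep a cell if it is disjoint from all those kept before. By the first paragraph, the measure of the compact set is at most $2^{25n}\sum|P|\le2^{25n}\|f\|_1/s$, where the sum runs over the cells kept.
\end{proof}

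\section{Global Monotonicity outside a Small Set}\label{sec:main}

This section is devoted to the proof of our main result.

\begin{Theorem}\label{theo:main}
There is a constant $C_n$, depending only on $n$, with the following property. Let $\Om\subset\R^n$ be open and convex, and let $u\in L^1_{\rm loc}(\Om;\R^n)$ have a defect $\mu$ with $\mu(\Om)<\infty$. Then for every $\lm>0$ there is a measurable set $A\subset\Om$ on which $u$ is $\lm$-hypomonotone and such that
$$
|\Om\setminus A|\le C_n\frac{\mu(\Om)}{\lm}.
$$
Consequently, there is a maximal monotone operator $S\colon\R^n\tto\R^n$ with $u(x)+\lm x\in S(x)$ for all $x\in A$.
\end{Theorem}

The main step is the next proposition. It turns an {\em upper} bound for $Q_u$ on most of a chain of cells into a much smaller {\em lower} bound for $Q_u$ at the ends of the chain.

\begin{Proposition}\label{prop:chain}
Let $\Om$ be bounded, and let $u\in C^1(\Om;\R^n)$ have a continuous defect $g\in L^1(\Om)$. Suppose that a number $\Lambda>0$, a bounded mapping $W\colon\Om\to\R^n$, and a measurable set $A\subset\Om$ satisfy
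\begin{equation}\label{W}
Q_W(a,b)\ge\Lambda\|a-b\|^2\;\mbox{ on }\;\Om\times\Om,\qquad Q_u\le Q_W\;\mbox{ on }\;A\times A.
\end{equation}
Let $0<\e\le2^{-9}$, and assume that the inequalities
\begin{equation}\label{good}
\M_W{\bf1}_{\Om\setminus A}\le1/4\quad\mbox{and}\quad\M_Wg\le\e^{n+1}\Lambda
\end{equation}
hold at two points $x,y\in\Om$. Then $Q_u(x,y)\ge-c_n\e\,Q_W(x,y)$, where $c_n$ depends only on $n$.
\end{Proposition}
\begin{proof}
Assume that $d:=y-x\ne0$. We argue in four steps.

\medskip\noindent
{\bf Step~1:} {\em A chain of cells along the segment.} Put $\sigma:=2^{-15}$ and $\tau_k:=\frac12(1-\sigma)^{|k|}$ for $k\in\Z$. Let $t_k:=\tau_k$ for $k\le0$ and $t_k:=1-\tau_k$ for $k\ge0$, and let $p_k:=x+t_kd$. Then
\begin{equation}\label{steps}
\sigma\tau_k\le t_{k+1}-t_k\le2\sigma\tau_k.
\end{equation}
If $t$ lies in $I_k:=[t_k-\tau_k/2,\,t_k+\tau_k/2]$, then $\tau_k/2\le\min\{t,1-t\}\le3\tau_k/2$. Thus no point belongs to more than $N$ of these intervals, where $N$ is an absolute constant. Let $\Delta_k>0$ be the increment over $I_k$ of the increasing function $t\mapsto\la W(x+td),d\ra$. Its increment over $[0,1]$ is $Q_W(x,y)$. Cutting $[0,1]$ at the endpoints of any finite number of the intervals shows that $\sum_k\Delta_k\le NQ_W(x,y)$. Define
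$$
a_k:=\sum_{j\in\Z}2^{-|j-k|}\Delta_j,\qquad h_k:=\tau_ka_k,\qquad K_k:=K(p_k,h_k),\qquad P_k:=P(p_k,h_k).
$$
Then $1/4\le h_{k+1}/h_k\le4$, $h_k\to0$ as $|k|\to\infty$, and
\begin{equation}\label{sum}
\sum_{k\in\Z}a_k\le3NQ_W(x,y).
\end{equation}
Since $Q_W(p_k+\tau_kd/2,\,p_k-\tau_kd/2)=\tau_k\Delta_k\le h_k$, we have $\tau_kd\in2M(p_k,h_k)\subset3K_k$. Hence the halo of $P_k$ contains $x$ if $k\le0$ and $y$ if $k\ge0$. By \eqref{good},
\begin{equation}\label{goodk}
|P_k\setminus A|\le\tfrac14|P_k|\quad\mbox{and}\quad\int_{P_k}g\le\e^{n+1}\Lambda|P_k|\;\mbox{ for all }\;k\in\Z.
\end{equation}
Furthermore, $p_{k+1}-p_k\in6\sigma K_k$ by \eqref{steps}. Together with Proposition~\ref{prop:cells}(i,iii), this gives
\begin{equation}\label{neighbors}
p_{k+1}\in p_k+\tfrac\gamma2K_k,\qquad K_{k+1}\subset2^8K_k,\qquad K_k\subset2^8K_{k+1}.
\end{equation}
Finally, the first condition in \eqref{W} implies that
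\begin{equation}\label{size}
\|v\|^2\le h_k/(4\Lambda)\;\mbox{ for all }\;v\in K_k.
\end{equation}

\medskip\noindent
{\bf Step~2:} {\em Measures with small $E_u$.} The set $V_k:=\{v\in\gamma K_k\mid p_k\pm v\in A\}$ is symmetric, and $|V_k|\ge|P_k|/2$ by \eqref{goodk}. Let $\alpha_k$ be the uniform probability measure on $p_k+\e V_k$. Its barycenter is $p_k$. We claim that
\begin{equation}\label{energy}
E_u(\alpha_k)=\frac{\e}{|V_k|}\int_{V_k}\la u(p_k+\e v),v\ra\,dv\le\e h_k.
\end{equation}
Indeed, since $g$ is a defect of $u$, for $v\in V_k$ we have
$$
\la u(p_k+\e v),v\ra\le\la u(p_k+v),v\ra+\|v\|^2\int_\e^1g(p_k+sv)\,ds.
$$
By symmetry, the mean of $\la u(p_k+v),v\ra$ over $V_k$ equals the mean of $\frac14Q_u(p_k+v,p_k-v)$. The latter is at most $h_k/4$ by \eqref{W}, because $V_k\subset M(p_k,h_k)$ by Proposition~\ref{prop:cells}(ii). For $\e\le s\le1$, the mean of $g(p_k+sv)$ over $V_k$ is at most $s^{-n}|V_k|^{-1}\int_{P_k}g\le2\e\Lambda$. Using \eqref{size}, we obtain $E_u(\alpha_k)\le\e(h_k/4+\e h_k/2)$, which proves \eqref{energy}.

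\medskip\noindent
{\bf Step~3:} {\em Consecutive measures.} By \eqref{neighbors} and $\e\le2^{-9}$, both $\alpha_k$ and $\alpha_{k+1}$ are concentrated on $P_k$ and have densities at most $2^{8n+1}\e^{-n}/|P_k|$. Fix $s\in[0,1]$. The image of $\alpha_k\otimes\alpha_{k+1}$ under $(a,b)\mapsto(1-s)a+sb$ is concentrated on the convex set $P_k$. Its density is at most $2^{9n+1}\e^{-n}/|P_k|$, since one of the numbers $s$ and $1-s$ is at least $1/2$. For $a,b\in P_k$, estimate \eqref{size} gives
$$
Q_u(a,b)\ge-\frac{h_k}{\Lambda}\int_0^1g\big((1-s)a+sb\big)\,ds.
$$
Integrating this inequality and using \eqref{goodk}, we get
\begin{equation}\label{cross}
\iint Q_u\,d\alpha_k\,d\alpha_{k+1}\ge-2^{9n+1}\e h_k.
\end{equation}

\medskip\noindent
{\bf Step~4:} {\em Summation.} Put $u_k:=\int u\,d\alpha_k$. It follows from \eqref{identity}, \eqref{energy}, and \eqref{cross} that
$$
(t_{k+1}-t_k)\la u_{k+1}-u_k,d\ra\ge-(2^{9n+1}+5)\e h_k.
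$$
By \eqref{steps}, this implies $\la u_{k+1}-u_k,d\ra\ge-\sigma^{-1}(2^{9n+1}+5)\e a_k$. The diameters of $P_k$ tend to zero by \eqref{size}. Hence $u_k\to u(x)$ as $k\to-\infty$ and $u_k\to u(y)$ as $k\to\infty$. Summing over $k$ and using \eqref{sum} proves the assertion with $c_n:=3N\sigma^{-1}(2^{9n+1}+5)$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{theo:main}}]
The last assertion follows from the first one by Zorn's lemma. We prove the first one with the constants
$$
b:=2^{25n},\qquad\kappa:=2(1+4b),\qquad\e:=\min\big\{2^{-9},(2c_n\kappa)^{-1}\big\},\qquad C_n:=\e^{-n-1}.
$$

\noindent
{\bf Step~1:} {\em Smooth mappings.} Assume that $\Om$ is bounded, that $u$ is bounded and of class $C^1$, and that $\mu=g\,dx$ with $g$ bounded and continuous. Define
$$
m(\lm):=\inf\big\{|\Om\setminus A|\;\big|\;A\subset\Om\mbox{ is measurable and }u\mbox{ is $\lm$-hypomonotone on }A\big\}.
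$$
Integration along segments shows that $m(\lm)=0$ for $\lm\ge\sup g$.

Fix $\lm>0$, put $\Lambda:=\kappa\lm$, and let $u$ be $\Lambda$-hypomonotone on a measurable set $A$. By Lemma~\ref{lem:DF}, the restriction of $u+\Lambda I$ to $A$ has a bounded monotone extension $W_0$ to $\Om$. The mapping $W:=W_0+\Lambda I$ satisfies \eqref{W}, because
\begin{equation}\label{onA}
Q_W(x,y)=Q_u(x,y)+2\Lambda\|x-y\|^2\;\mbox{ for }\;x,y\in A.
\end{equation}
Let $A'$ be the set of points of $A$ at which \eqref{good} holds. If $x,y\in A'$ and $Q_u(x,y)<0$, then Proposition~\ref{prop:chain} and \eqref{onA} give
$$
Q_u(x,y)\ge-2c_n\e\Lambda\|x-y\|^2\ge-\lm\|x-y\|^2.
$$
Thus $u$ is $\lm$-hypomonotone on $A'$. By Theorem~\ref{theo:max},
$$
|\Om\setminus A'|\le(1+4b)|\Om\setminus A|+b\,C_n\|g\|_1/\Lambda.
$$
Taking the infimum over $A$ and using $\kappa\ge8b$, we arrive at
$$
\lm\,m(\lm)\le\tfrac12\,\kappa\lm\,m(\kappa\lm)+\tfrac18C_n\|g\|_1.
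$$
Since $m(\kappa^j\lm)=0$ for large $j$, iteration yields $\lm\,m(\lm)\le C_n\|g\|_1/4$. This gives the required set if $\|g\|_1>0$. Otherwise we take $A=\Om$.

\medskip\noindent
{\bf Step~2:} {\em General mappings.} The sets $\Om_j:=\{x\in\Om\mid\|x\|<j,\;{\rm dist}(x,\R^n\setminus\Om)>1/j\}$ are bounded, open, and convex, and they increase to $\Om$. Let $u_j$ and $g_j$ be the convolutions of $u$ and $\mu$ with a standard mollifier of radius $1/(2j)$. They satisfy the assumptions of Step~1 on $\Om_j$, and $\int_{\Om_j}g_j\le\mu(\Om)$. Hence $u_j$ is $\lm$-hypomonotone on a set $A_j\subset\Om_j$ with $|\Om_j\setminus A_j|\le C_n\mu(\Om)/\lm$.

Along a subsequence, ${\bf1}_{A_j}$ converges weak$^*$ in $L^\infty(\Om)$ to a function $\theta$ with $0\le\theta\le1$. For $A_0:=\{\theta>0\}$ we have
$$
|\Om\setminus A_0|\le\int_\Om(1-\theta)\le C_n\mu(\Om)/\lm.
$$
The products ${\bf1}_{A_j}(x){\bf1}_{A_j}(y)$ converge weak$^*$ in $L^\infty(\Om\times\Om)$ to $\theta(x)\theta(y)$. The functions $(-Q_{u_j}(x,y)-\lm\|x-y\|^2)_+$ vanish on $A_j\times A_j$ and converge in $L^1_{\rm loc}(\Om\times\Om)$ to
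$$
F(x,y):=\big(-Q_u(x,y)-\lm\|x-y\|^2\big)_+.
$$
Therefore $F(x,y)\theta(x)\theta(y)=0$ almost everywhere, i.e., $F=0$ almost everywhere on $A_0\times A_0$.

Let $A$ consist of the points of $A_0$ that are density points of $A_0$ and points of approximate continuity of $u$. Then $|A_0\setminus A|=0$. For $x\in A$ and $\eta>0$, the points $z\in A_0$ with $\|z-x\|+\|u(z)-u(x)\|<\eta$ form a set of positive measure. It follows that $F=0$ everywhere on $A\times A$, and the proof is complete.
\end{proof}

\begin{Remark}\label{rem:main}
\quad
\begin{enumerate}
\item For a multifunction $T$ as in Proposition~\ref{prop:multi}, we may remove from $A$ the null set where $T$ is not single-valued. Thus $T+\lm I$ is globally monotone outside a set of measure at most $C_n\|r_T\|_1/\lm$.

\item The shift by $\lm I$ disappears when there is a margin of strong monotonicity. If $u-\lm I$ has a defect $\mu$, then $u$ itself is monotone outside a set of measure at most $C_n\mu(\Om)/\lm$.

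\item The convexity of $\Om$ cannot be weakened to connectedness. On $\R^2\setminus([0,\infty[\times\{0\})$, let $\varphi(x):=x_1^2/(1+x_2)$ if $x_1,x_2>0$ and $\varphi(x):=0$ otherwise. The mapping $u:=\nabla\varphi$ is continuous and locally monotone, while $Q_u((1,t),(1,-t))=-2t/(1+t)^2$ for $t>0$. Hence $u$ is not hypomonotone on any set of full measure.
\end{enumerate}
\end{Remark}

\section{Equivalence of Local and Global Hypomonotonicity in $L^p$}\label{sec:Lp}

In this section we combine the sets given by Theorem~\ref{theo:main} at different levels into one pointwise inequality, and then derive three approximation results.

\begin{Theorem}\label{theo:Lp}
For $u\in L^1_{\rm loc}(\Om;\R^n)$, the following hold:

{\bf(i)} If $u$ has a finite defect $\mu$, then it has a global modulus $G$ with $|\{G>s\}|\le4C_n\mu(\Om)/s$ for all $s>0$.

{\bf(ii)} If $1<p\le\infty$ and $u$ has a defect $g\in L^p(\Om)$, then it has a global modulus $G$ with $\|G\|_p\le C_{n,p}\|g\|_p$, where $C_{n,p}$ depends only on $n$ and $p$.

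{\bf(iii)} If $G\in L^1_{\rm loc}(\Om)$ is a global modulus of $u$, then $2G$ is a defect of $u$.

\noindent
In particular, for $1<p\le\infty$, the mapping $u$ has a defect in $L^p$ if and only if it has a global modulus in $L^p$.
\end{Theorem}
\begin{proof}
Suppose that $u$ is $2^k$-hypomonotone on a measurable set $A_k$ for each $k\in\Z$. Define
$$
G(x):=\sup\big\{2^{k+1}\;\big|\;x\notin A_k\big\},\quad\mbox{where }\;\sup\emptyset:=0.
$$
If $2^k\ge\max\{G(x),G(y)\}$, then $x,y\in A_k$, and so $Q_u(x,y)\ge-2^k\|x-y\|^2$. This maximum is zero, infinite, or a power of $2$. Hence $G$ is a global modulus.

For (i), take $A_k$ from Theorem~\ref{theo:main} with $\lm=2^k$, and sum the bounds for $|\Om\setminus A_k|$ over all $k$ with $2^{k+1}>s$.

For (ii) with $p<\infty$, observe that $u+2^{k-1}I$ has the integrable defect $(g-2^{k-1})_+$. Theorem~\ref{theo:main}, applied to this mapping with $\lm=2^{k-1}$, gives sets $A_k$ as above with $|\Om\setminus A_k|\le C_n2^{1-k}\int_{\{g>2^{k-1}\}}g$. Consequently,
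$$
\int_\Om G^p\le\sum_k2^{(k+1)p}|\Om\setminus A_k|\le2^{p+1}C_n\int_\Om g\sum_{k:\,2^k<2g}2^{k(p-1)}\le\frac{4^pC_n}{1-2^{1-p}}\int_\Om g^p.
$$
If $p=\infty$, mollification shows that $u$ is $\|g\|_\infty$-hypomonotone on the set of its Lebesgue points. We put $G:=\|g\|_\infty$ on this set and $G:=\infty$ elsewhere.

For (iii), note that
$$
t^{-1}\la u(x+tv)-u(x),v\ra\ge-\big(G(x)+G(x+tv)\big)\|v\|^2\;\mbox{ for }\;t>0.
$$
It remains to integrate against a nonnegative test function and let $t\downarrow0$.
\end{proof}

The first application concerns the {\em enlargements} of a maximal monotone operator $S$, defined in \cite{BIS} by
$$
S^\eta(x):=\big\{x^*\in\R^n\;\big|\;\la x^*-y^*,x-y\ra\ge-\eta\;\mbox{ for all }\;(y,y^*)\in\gph S\big\}.
$$
We use the theorem of Mart\'inez-Legaz and Svaiter \cite{MS}: every minimal element of the family of convex functions on $\R^n\times\R^n$ that majorize $\la\cdot,\cdot\ra$ is the Fitzpatrick function
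$$
F_S(x,x^*):=\la x,x^*\ra-\inf_{(y,y^*)\in\gph S}\la x^*-y^*,x-y\ra
$$
of a maximal monotone operator $S$.

\begin{Corollary}\label{cor:enl}
Let $\Om$ have finite diameter $D$, and let $u$ have a defect $g\in L^p(\Om)$ with $1<p\le\infty$. Then there are a maximal monotone operator $S$ and a function $\eta\ge0$ such that
$$
u(x)\in S^{\eta(x)}(x)\;\mbox{ for almost all }\;x\in\Om,\qquad\|\eta\|_p\le C_{n,p}D^2\|g\|_p.
$$
\end{Corollary}
\begin{proof}
Put $\eta:=D^2G$ with $G$ from Theorem~\ref{theo:Lp}(ii), so that $Q_u(x,y)\ge-\eta(x)-\eta(y)$. Let $H$ be the convex hull of the function that equals $\la x,u(x)\ra+\eta(x)$ at the points $(x,u(x))$ and $\infty$ elsewhere. For a finitely supported probability measure $\alpha$ on $\{\eta<\infty\}$, identity \eqref{identity} gives
$$
\int\la z,u(z)\ra\,d\alpha(z)-\la x_\alpha,u_\alpha\ra=E_u(\alpha)=\tfrac12\iint Q_u\,d\alpha\,d\alpha\ge-\int\eta\,d\alpha.
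$$
Thus $H\ge\la\cdot,\cdot\ra$. The infimum of a chain of convex functions is convex, so Zorn's lemma and the quoted theorem provide a maximal monotone $S$ with $F_S\le H$. At the point $(x,u(x))$, this inequality gives $u(x)\in S^{\eta(x)}(x)$.
\end{proof}

The second application bounds the $L^1$ distance from the monotone mappings. The exponent does not depend on the dimension, and Example~\ref{ex:exponent} shows that it is optimal for all $n\ge2$.

\begin{Corollary}\label{cor:dist}
Let $\Om$ have finite diameter $D$, and let $\|u(x)\|\le R$ on $\Om$. Suppose that $u$ has a defect $g\in L^p(\Om)$ with $1\le p<\infty$, and put $\bar g:=|\Om|^{-1/p}\|g\|_p$. Then there is a monotone mapping $S\colon\Om\to\R^n$ with
\begin{equation}\label{dist}
\frac{\|u-S\|_1}{|\Om|}\le2(1+C_n)\,R^{1-\theta}(D\bar g)^{\theta},\quad\mbox{where }\;\theta=\frac p{p+1}.
\end{equation}
\end{Corollary}
\begin{proof}
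We may assume that $0\in\Om$ and $R>0$. If $\bar g=0$, then $u$ is monotone on its Lebesgue points, and Lemma~\ref{lem:DF} applies. Otherwise, for $\lm>0$ the mapping $u+\lm I$ has the defect $(g-\lm)_+\le\lm^{1-p}g^p$. By Theorem~\ref{theo:main}, $u+2\lm I$ is monotone on a set $A$ with $|\Om\setminus A|\le C_n(\bar g/\lm)^p|\Om|$. Lemma~\ref{lem:DF} extends it from $A$ to a monotone mapping $S$ bounded by $R+2\lm D$. Hence
$$
\|u-S\|_1/|\Om|\le2\lm D+2RC_n(\bar g/\lm)^p,
$$
and we choose $\lm^{p+1}=R\bar g^{\,p}/D$.
\end{proof}

The third application treats multifunctions that may have unbounded values or domains with empty interior. Suppose that the resolvent $J:=(I+T)^{-1}$ of $T\colon\R^n\tto\R^n$ is single-valued and locally Lipschitz on $\Om$, and put $N_T:=2J-I$. Minty's parametrization assigns to $z\in\Om$ the point $(J(z),z-J(z))$ of $\gph T$. If $(x,x^*)$ and $(y,y^*)$ correspond to $z$ and $z'$, then
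$$
4\la x^*-y^*,x-y\ra=\|z-z'\|^2-\|N_T(z)-N_T(z')\|^2.
$$
Thus $\rho:=(\|DN_T\|-1)_+$ measures the failure of local monotonicity along the {\em graph} of $T$.

\begin{Corollary}\label{cor:graph}
In this setting, let $\Om$ be bounded and $\rho\in L^1(\Om)$. For every $\lm>0$, there is a maximal monotone operator $S$ such that $N_T=(1+\lm)N_S$ on $\Om$ outside a set of measure at most $4C_{2n}\|\rho\|_1/\lm$.
\end{Corollary}
\begin{proof}
Take an open ball $B\subset\R^n$ so large that $|B\cap(B-w)|>|B|/2$ whenever $\|w\|\le{\rm diam}\,\Om$. Define $U(z,\xi):=(z,2N_T(z)+\xi)$ on $\Om\times B$. Since
$$
\|v\|^2+2\la DN_T\,v,w\ra+\|w\|^2\ge-\rho\,\big(\|v\|^2+\|w\|^2\big),
$$
the function $\rho(z)$ is a defect of $U$. By Theorem~\ref{theo:main}, $U$ is $\lm$-hypomonotone outside a set $E\subset\Om\times B$ with $|E|\le C_{2n}|B|\,\|\rho\|_1/\lm$. Let $A$ be the set of those $z\in\Om$ for which the section $E_z$ has measure at most $|B|/4$. Then $|\Om\setminus A|\le4C_{2n}\|\rho\|_1/\lm$.

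Let $z,z'\in A$ and $\|w\|=\|z-z'\|$. By the choice of $B$, there is $\xi\in B\setminus E_{z'}$ with $\xi+w\in B\setminus E_z$. Hypomonotonicity at the points $(z,\xi+w)$ and $(z',\xi)$ reads
$$
(1+\lm)\|z-z'\|^2+\la N_T(z)-N_T(z'),w\ra\ge0.
$$
Minimizing over $w$ shows that $N_T/(1+\lm)$ is nonexpansive on $A$. By Kirszbraun's theorem it has a nonexpansive extension to $\R^n$. By Minty's theorem this extension equals $N_S$ for a maximal monotone $S$; see \cite{BC} for both results.
\end{proof}

\section{Sharpness of the Estimates}\label{sec:sharp}

The four examples of this section address the rate in Theorem~\ref{theo:main}, the nature of the exceptional set, the role of the dimension, and the exponent in \eqref{dist}. Fix a smooth nondecreasing function $\chi\colon\R\to[0,1]$ that equals $0$ on $]-\infty,-1]$ and $1$ on $[1,\infty[$.

\begin{Example}\label{ex:rate}
{\em The rate $1/\lm$ is optimal, and Theorem~{\rm\ref{theo:Lp}(ii)} fails for $p=1$.} On $\Om:=\R\times\,]0,1[^{n-1}$, the mapping $u(x):=(-\chi(x_1),0,\ldots,0)$ has the defect $\chi'(x_1)$, whose integral is $1$. For $t\ge1$ we have $Q_u((t,x'),(-t,x'))=-2t$. A set $A$ on which $u$ is $\lm$-hypomonotone omits one of these two points whenever $1\le t<1/(2\lm)$. Hence $|\Om\setminus A|\ge1/(2\lm)-1$. Also, any global modulus satisfies $G(t,x')+G(-t,x')\ge1/(2t)$ for $t\ge1$, and so it is not integrable.
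\end{Example}

\begin{Example}\label{ex:dependence}
{\em The exceptional set cannot be chosen from the defect alone.} Let $\Om$ be the open unit disc in $\R^2$, let $0<\delta<1/4$, and let $\zeta\in C_c^\infty(]-1,1[)$ satisfy $0\le\zeta\le1=\zeta(0)$. Define
$$
u(x):=\big(-\chi(x_1/\delta)\zeta(x_2/\delta),\,Lx_2\big).
$$
Completing the square gives
$$
\la Du\,v,v\ra\ge-\Big(\frac{\chi'(x_1/\delta)\zeta(x_2/\delta)}{\delta}+\frac{\zeta'(x_2/\delta)^2}{4L\delta^2}\Big)v_1^2.
$$
For large $L$, the radial function $g:=\delta+\delta^{-1}(\max\chi'){\bf1}_{\{\|x\|<2\delta\}}$ is therefore a defect of $u$, and of $OuO^{-1}$ for every rotation $O$. Its integral tends to zero with $\delta$. However, for each $x$ with $1/2<\|x\|<1$, one of these mappings satisfies $Q(x,-x)=-2\|x\|<-\frac14\|2x\|^2$. A set on which all of them are $\frac14$-hypomonotone must omit at least half of this annulus.
\end{Example}

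\begin{Example}\label{ex:dimension}
{\em For $n=2m+1$, every constant in Theorem~{\rm\ref{theo:main}} satisfies $C_n\ge2^{m-3}/(m+1)$.} Write the points of $\R^n=\R\times\mathbb C^m$ as $(t,(1+it)a)$ with $a\in\mathbb C^m$. In the coordinates $(t,a)$, Lebesgue measure is $(1+t^2)^m\,dt\,da$. Let $w$ take the value $(t\|a\|^2,(1-it)a)$ at the point with coordinates $(t,a)$. For two such points,
$$
Q_w=(t\|a\|^2-t'\|a'\|^2)(t-t')+\|a-a'\|^2-\|ta-t'a'\|^2=(1-tt')\|a-a'\|^2.
$$
Take $0<\delta<t_0<1$ and $\Om:=\{|t|<t_0\}$. Let $\zeta\in C_c^\infty(\mathbb C^m)$ be nonnegative and equal to $1$ on the unit ball $B$, with $\int\zeta<2|B|$. Completing the square as above shows that $u:=Lw-(\chi(t/\delta)\zeta(a),0)$ has the defect
$$
g:=\frac{\chi'(t/\delta)\zeta(a)}{\delta}+\frac{\|\nabla\zeta(a)\|^2}{4L(1-t_0^2)}.
$$
For small $\delta$ and large $L$, we have $\|g\|_1\le2|B|$. If $a\in B$ and $\delta<t<t_0$, then the points with coordinates $(\pm t,a)$ satisfy $Q_u=-2t$, and their squared distance is at most $8t^2$. A set $A$ on which $u$ is $\frac14$-hypomonotone omits one of them. Hence
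$$
8C_n\ge\int_\delta^{t_0}(1+t^2)^m\,dt\ge\int_\delta^{t_0}(2t)^m\,dt,
$$
and we let $\delta\downarrow0$ and $t_0\uparrow1$.
\end{Example}

\begin{Example}\label{ex:exponent}
{\em For $n\ge2$, no estimate of the form \eqref{dist} holds with $\theta>p/(p+1)$.} It suffices to treat $n=2$, since one can add zero components and restrict monotone mappings to planar sections. For a large parameter $a$, put
$$
h(t):=\frac{\cosh at}{\cosh a},\qquad b:=\frac{h'}h,\qquad\delta:=h(0),\qquad\Om:=\,]-1,1[\,\times\,]\delta,\delta+2[.
$$
Thus $\Om$ is a translate of a fixed square, and $b'+b^2=a^2$. Fix a nonzero $\zeta\in C_c^\infty(]1,2[)$ with $0\le\zeta\le1$. Below, $c,C>0$ do not depend on $a$. With $s:=x_2/h(x_1)$, define
$$
u(x):=\Big(x_2\big(a^2x_1-b(x_1)\big)-\delta\chi(ax_1)\zeta(s),\;\;\log s-\frac{a^2x_1^2}2\Big).
$$
Then $\|u(x)\|\le R:=Ca^2$. Writing $\omega:=v_2-x_2b(x_1)v_1$, we compute
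\begin{equation}\label{form}
\la Du\,v,v\ra=\frac{\omega^2}{x_2}-\frac{\delta\chi(ax_1)\zeta'(s)}{h(x_1)}\,v_1\omega-\delta a\chi'(ax_1)\zeta(s)v_1^2.
\end{equation}
Hence $g:=\delta^2\zeta'(s)^2/h(x_1)+\delta a\chi'(ax_1)\zeta(s)$ is a defect of $u$. We have $dx=h(x_1)\,ds\,dx_1$ and $h\ge\delta$, while $h\le C\delta$ on $[-1/a,1/a]$. It follows that $\|g\|_p\le Ca\delta^{1+1/p}$.

Take $\psi\in C_c^\infty(]-1,1[)$ with $0\le\psi\le1$, $|\psi'|\le Ca$, and $\psi(t)=1$ for $|t|\le1-1/a$. Using the curves $q_s(t):=(t,sh(t))$, define the linear functional
$$
\Phi(F):=-\int_1^2\int_{-1}^1\zeta(s)\big\la F(q_s(t)),(\psi q_s')'(t)\big\ra\,dt\,ds.
$$
For smooth $F$, integration by parts gives $\Phi(F)=\iint\zeta\psi\la DF\,q_s',q_s'\ra\,dt\,ds$. Since $\omega=0$ for $v=q_s'$, formula \eqref{form} yields $\Phi(u)=-\delta\int\zeta^2$. By mollification, $\Phi(S)\ge0$ for every monotone $S\colon\Om\to\R^2$. Next, $h''=a^2h$ and $|h'|\le ah$, and $h\ge1/e$ wherever $\psi'\ne0$. Thus $\|(\psi q_s')'\|\le Ca^2h$, and so $|\Phi(F)|\le Ca^2\|F\|_1$. Therefore
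$$
\|u-S\|_1\ge c\,\delta/a^2\;\mbox{ for every monotone }\;S.
$$
Since $\delta\le2e^{-a}$, we have $R^{1-\theta}\|g\|_p^\theta=o(\delta/a^2)$ as $a\to\infty$ whenever $\theta>p/(p+1)$.
\end{Example}

\section{Conclusions and Future Research}\label{sec:conc}

We have shown that the passage from local to global monotonicity on convex domains is stable in measure, with the optimal rate and without any upper bound on the operator. Global hypomonotonicity, which is an assumption in \cite[Theorem~6.3]{KKMM}, holds outside a set of arbitrarily small measure for every mapping with a finite defect. With variable moduli, it is equivalent to its local version in $L^p$ for all $p>1$.

Two questions remain open. Our proof gives $\log C_n=O(n^2)$, whereas Example~\ref{ex:dimension} gives a lower bound of order $n$, and we do not know the true growth. Also, the multifunctions treated here are parametrized either by their domains (Proposition~\ref{prop:multi}) or by their resolvents (Corollary~\ref{cor:graph}). It would be desirable to have a version of Theorem~\ref{theo:main} for graphs that are closed connected $n$-dimensional Lipschitz manifolds, with both the defect and the exceptional set measured on the graph itself.

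\end{document}
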